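\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\htt}{\widehat{t}}
\newcommand{\toP}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\toD}{\stackrel{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\bf Smoothed Quantiles of Discrete Risks on Expanding Domains:
Exact Conditions for Normality, Heavy Tails, and Bootstrap Intervals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

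\begin{quote}
{\small
{\bf\em Abstract\/}.
Smoothed quantiles of a claim count $Y$ are estimated after truncating the data
to the window $\overline{Y}\pm kS$. Yu, Brazauskas and Zitikis proved asymptotic
normality of these estimators for finite variance, fixed $k$, and finitely many
fixed levels. We relax all three restrictions. Suppose that $k=k_n\to\infty$ or
that the variance is infinite. We show that the studentized estimator, centered
at the population value for the observed window, is asymptotically standard
normal at all levels if and only if $n\EE\min\{1,k_n^2Y^2/n^2\}\to0$. For fixed
$k$, the exact requirement is thus $y\PP\{Y>y\}\to0$, which is weaker than a
finite mean. We also give a necessary and sufficient condition for normality
about the non-random target, identify the limits beyond the threshold, and obtain
a Gaussian approximation that is uniform over all levels in $(0,1)$. Finally, we
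show that a percentile bootstrap with the window held fixed has asymptotically
exact coverage outside a countable set of levels, however heavy the tail and
however fast $k_n$ grows.

\medskip
{\bf\em Keywords\/}. Asymptotic Normality; Bootstrap; Claim Counts; Heavy Tails;
Smoothed Quantiles.}
\end{quote}

\section{Introduction and Motivation}

The Value-at-Risk of a loss $Y$ with cumulative distribution function (c.d.f.)
$F$ is the quantile
\[
F^{-1}(u)=\inf\{y: F(y)\ge u\},\qquad 0<u<1 .
\]
When $Y$ counts claims, this is a step function of $u$, and its sample version
has no non-degenerate normal limit. Remedies include jittering \citep{mss05},
mid-quantiles \citep{mgp11}, and averaging against beta weights, an idea that
goes back to \citet{s77} and \citet{hd82}.

\citet{wh11} adapted beta weights to distributions with finite support.
\citet{br23} proved joint normality at several levels and conjectured an
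extension to infinite support, based on truncation at $k$ standard deviations
from the mean. \citet[Theorem 2.1]{ybz23} obtained such an extension for a
revised truncation design. To our knowledge, theirs is the strongest result
available for this estimator. It assumes a finite variance, a fixed $k$, and
finitely many fixed levels.

With $k$ fixed, part of the tail is discarded however large the sample is.
Moreover, the value recommended for zero-inflated data is $k=\pi^3\approx31$,
which is comparable with $\sqrt n$ when $n=1000$. A fixed-$k$ theorem cannot say
whether such a choice is too large. The difficulty is that the length of the
window also determines the concentration of the beta weights. If $k$ grows or
the variance is infinite, then this concentration is random and diverges, and the
delta method no longer applies.

In this paper we determine exactly when normality survives. The main result,
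Theorem~\ref{th:main}, gives a necessary and sufficient condition that involves
the tail of $Y$ and the sequence $k_n$ together, and it presupposes no moments.
Its target is the population quantile smoothed over the window that was actually
used. In the setting of \citet{ybz23}, this target equals theirs with probability
tending to one, and it remains defined when the variance is infinite. For their
non-random target, Theorem~\ref{th:pop} gives a second necessary and sufficient
condition. Under four moments it reads
$\sqrt n\,\mathrm{dist}(\mu+k_n\sigma,\mathbb Z)/k_n\to\infty$.

Beta weights with diverging concentration have recently been studied by
\citet{lt26}. Their Gaussian limits are in $L^p$ spaces and assume a locally
absolutely continuous quantile function, which excludes count data. For ordinary
sample quantiles of discrete data, \citet{jl16} showed that the usual bootstrap
is in general inconsistent.

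Section~\ref{s:2} describes the design and proves the two characterizations.
Section~\ref{s:3} treats very wide windows, extreme levels, and standard claim
count models. Section~\ref{s:4} presents and validates the bootstrap, and
Section~\ref{s:5} concludes.

\section{Smoothed Discrete Risks}\label{s:2}

\subsection{Fixed Windows}\label{s:21}

Throughout, $Y$ takes values in $\mathbb N_0=\{0,1,\dots\}$ and has infinite
support $y_1<y_2<\cdots$. Put $t_i=F(y_i)$ and $g_i=y_{i+1}-y_i$. The mean and
standard deviation of $Y$ are $\mu$ and $\sigma$, with $\sigma=\infty$ if
$\EE Y^2=\infty$. An i.i.d.\ sample $Y_1,\dots,Y_n$ has empirical c.d.f.\ $\hF$,
mean $\overline Y$, and variance $S^2$. We write $\Phi$ for the standard normal
c.d.f., and $B_{m,u}$ and $b_{m,u}$ for the beta c.d.f.\ and density with
parameters $mu$ and $m(1-u)$. The density is set to zero outside $(0,1)$.

A \emph{window} is a set $W=\{a,\dots,r\}\subset\mathbb N_0$ of consecutive
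integers. Let $m=|W|+1$, let $y_W$ be the smallest support point in $W$, and put
\[
p_W=\PP\{Y\in W\},\qquad t_{i,W}=\PP\{Y\le y_i\mid Y\in W\},\qquad
\mathcal I_W=\{i: y_i,y_{i+1}\in W\}.
\]
After summation by parts, the smoothed quantile of \citet{ybz23} becomes
\begin{equation}\label{Q}
Q_W(u)=y_W+\sum_{i\in\mathcal I_W}g_i\big(1-B_{m,u}(t_{i,W})\big).
\end{equation}
With $h_{i,W}(u)=g_i\,b_{m,u}(t_{i,W})$, define
\begin{equation}\label{tau}
\tau_W^2(u)=\frac1{p_W}\sum_{i,j\in\mathcal I_W}h_{i,W}(u)h_{j,W}(u)
\big(t_{i,W}\wedge t_{j,W}-t_{i,W}t_{j,W}\big).
\end{equation}
Replacing $F$ by $\hF$ gives $\widehat p_W$, $\htt_{i,W}$, $\hQ_W$, and
$\widehat\tau_W$. The last two can be written as sums over the integers in $W$,
so they do not require knowledge of the support. Given constants $k_n>0$, the
sample window and, if $\sigma<\infty$, the population window are
\[
\hW=[\overline Y-k_nS,\ \overline Y+k_nS]\cap\mathbb N_0,\qquad
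W_n=[\mu-k_n\sigma,\ \mu+k_n\sigma]\cap\mathbb N_0 .
\]
Put $\mh=|\hW|+1$ and $m_n=|W_n|+1$. The estimator is $\hQ=\hQ_{\hW}$, and we
write $\widehat\tau=\widehat\tau_{\hW}$. Quantities that are undefined on an
event of vanishing probability may be given any value there.

For fixed $k$, Theorem 2.1 of \citet{ybz23} states that
$(\hQ(u_1),\dots,\hQ(u_l))$ is consistent and asymptotically normal for the
corresponding values of $Q_{W_n}$. Two points in that statement need adjustment.
First, its covariance matrix omits the factor $1/p_W$ of \eqref{tau}, which
arises because only about $np_W$ observations lie in the window. Second, the
non-integer endpoints intended by the design must be assumed, since an irrational
$k$ does not guarantee them. For the Poisson distribution with mean $2$ and
$k=2\sqrt2$, we have $\mu+k\sigma=6$, and $\hW=\{0,\dots,5\}$ with probability
tending to $1/2$. On that event $\hQ\le5$, whereas $Q_{W_n}(u)>5$ for $u$ near
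$1$, so consistency fails.

We use the approximation of \citet{kmt75}: on a suitable probability space there
are Brownian bridges $\BB_n$ such that
\begin{equation}\label{kmt}
\sup_y\big|\sqrt n\,(\hF(y)-F(y))-\BB_n(F(y))\big|=O_P(n^{-1/2}\log n).
\end{equation}
Define
\[
Z_{i,W}=\frac{\BB_n(t_i)-(1-t_{i,W})\BB_n(F(a-1))-t_{i,W}\BB_n(F(r))}{p_W},
\qquad
\mathbb G_W(u)=-\sum_{i\in\mathcal I_W}\frac{h_{i,W}(u)Z_{i,W}}{\tau_W(u)} .
\]
For non-random $W$, the covariances of the $Z_{i,W}$ are
$(t_{i,W}\wedge t_{j,W}-t_{i,W}t_{j,W})/p_W$, so $\mathbb G_W$ is a centered
Gaussian process with unit variance. If we replace $\BB_n\circ F$ by
$\sqrt n(\hF-F)$ and $p_W$ by $\widehat p_W$ in $Z_{i,W}$, we get exactly
$\sqrt n(\htt_{i,W}-t_{i,W})$. Hence, for possibly random windows with
$1/p_W=O_P(1)$,
\begin{equation}\label{kmtW}
\max_{i\in\mathcal I_W}|Z_{i,W}|=O_P(1),\qquad
\max_{i\in\mathcal I_W}\big|\sqrt n\,(\htt_{i,W}-t_{i,W})-Z_{i,W}\big|
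=O_P(n^{-1/2}\log n).
\end{equation}

\subsection{Expanding Windows}

We call the design \emph{expanding} if $\inf_nk_n>0$ and either $k_n\to\infty$ or
$\sigma=\infty$. Such designs are governed by the Bernoulli divergence
\[
K(u,t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t},\qquad
\frac{\partial K}{\partial t}(u,t)=\frac{t-u}{t(1-t)} .
\]
Indeed,
\begin{equation}\label{beta}
b_{m,u}(t)=C_{m,u}\frac{e^{-mK(u,t)}}{t(1-t)},\qquad
\frac{d}{dt}\log b_{m,u}(t)=\frac{m(u-t)-(1-2t)}{t(1-t)},
\end{equation}
where $C_{m,u}\sim\sqrt{mu(1-u)/(2\pi)}$ as $m\to\infty$, locally uniformly in
$u$, by Stirling's formula.

Let $I(u)$ be the set of indices $i$ that minimize $K(u,t_i)$. The function
$u\mapsto K(u,t_i)-K(u,t_{i+1})$ is affine and strictly increasing, with a zero
$u_i^\dagger\in(t_i,t_{i+1})$. With $u_0^\dagger=0$, we therefore have
\[
I(u)=\{i\}\quad\text{for }u_{i-1}^\dagger<u<u_i^\dagger,\qquad
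I(u_i^\dagger)=\{i,i+1\}.
\]
We call the $t_i$ \emph{jump levels} and the $u_i^\dagger$ \emph{tie levels}. All
other levels are \emph{regular}. A compact subinterval of $(0,1)$ contains only
finitely many levels that are not regular. The first lemma shows that the terms
with $i\in I(u)$ dominate all others.

\begin{lemma}\label{l:loc}
For each $u_0\in(0,1)$ there are $\eta>0$ and $0<s_-<u_0<s_+<1$ with the
following properties. The interval $J_i=[t_i-\eta,t_i+\eta]$ lies in $(s_-,s_+)$
if $i\in I(u_0)$, and it is disjoint from $[s_-,s_+]$ otherwise. For all large
$m$ and all $|u-u_0|\le\eta$,
\[
b_{m,u}(s)\le e^{-\eta m}\,b_{m,u}(t)\qquad\text{whenever }
s\notin(s_-,s_+)\text{ and }t\in\textstyle\bigcup_{i\in I(u_0)}J_i .
\]
\end{lemma}

\begin{proof}
The function $K(u_0,\cdot)$ is strictly convex, vanishes at $u_0$, and tends to
infinity at $0$ and $1$. Let $K_0=\min_iK(u_0,t_i)$. Since $t_i\to1$, there is
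$\gamma>0$ such that $K(u_0,t_i)\ge K_0+5\gamma$ for $i\notin I(u_0)$. Let
$s_\pm$ be the solutions of $K(u_0,s)=K_0+4\gamma$. For small $\eta<\gamma$, the
intervals $J_i$ are placed as claimed, $[u_0-\eta,u_0+\eta]\subset(s_-,s_+)$, and
the stated $u$ and $t$ satisfy $K(u,s_\pm)\ge K_0+3\gamma$ and
$K(u,t)\le K_0+\gamma$. For large $m$, the density is unimodal with mode
$(mu-1)/(m-2)\in(s_-,s_+)$. It thus suffices to consider $s=s_\pm$, where
\eqref{beta} bounds the ratio of the densities by a constant times
$e^{-2\gamma m}$.
\end{proof}

The second lemma describes the size of the window and separates it from the
empirical process.

\begin{lemma}\label{l:win}
Let the design be expanding.
\begin{enumerate}[label=\rm(\roman*)]
\item With probability tending to one, $\hW=\{0,\dots,\rh\}$, where $\rh=\mh-2$.
Also, $\mh\toP\infty$ and $\mh/(k_nS)\toP1$.
\item For $\gamma>0$, we have $\mh=o_P(n^\gamma)$ if and only if
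$n\EE\min\{1,k_n^2Y^2/n^{1+2\gamma}\}\to0$. In that case
$y^{2/(1+2\gamma)}\PP\{Y>y\}\to0$ as $y\to\infty$.
\item On an enlarged probability space there are variables $\widetilde m$ and
$Z'_{n,i}$, $i\ge1$, such that $\widetilde m$ is independent of
$(Z'_{n,i})_{i\ge1}$, $\widetilde m/\mh\toP1$, and $Z'_{n,i}=\BB_n(t_i)+o_P(1)$
for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A_n=n^{-1}\sum_jY_j^2$. If $\sigma=\infty$, then $A_n\toP\infty$, and the
Cauchy--Schwarz inequality gives $\overline Y\le M+\{A_n(1-\hF(M))\}^{1/2}$ for
every $M>0$. Thus $\overline Y^2/A_n\toP0$ and $S^2/A_n\toP1$. If
$\sigma<\infty$, then $S^2/A_n\toP\sigma^2/\EE Y^2>0$. In both cases
$k_nS\toP\infty$ and $\overline Y/(k_nS)\toP0$, which proves (i).

It follows that $\mh=o_P(n^\gamma)$ if and only if $\sum_jX_{nj}\toP0$, where
$X_{nj}=k_n^2Y_j^2/n^{1+2\gamma}$. This is equivalent to
$(\EE e^{-X_{n1}})^n\to1$, hence to $n\EE(1-e^{-X_{n1}})\to0$, and hence to
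$n\EE\min\{1,X_{n1}\}\to0$. The last condition gives
$n\PP\{Y>n^{(1+2\gamma)/2}/\inf_jk_j\}\to0$. Monotonicity of the tail completes
(ii).

For (iii), if $\sigma<\infty$, take $\widetilde m=k_n\sigma$ and
$Z'_{n,i}=\BB_n(t_i)$. Otherwise choose constants $M_n\to\infty$ so slowly that
$M_n^2/A_n\toP0$, and put
\[
\widetilde m=k_n\Big(n^{-1}\sum_jY_j^2\one\{Y_j>M_n\}\Big)^{1/2}.
\]
Then $\widetilde m/\mh\toP1$. Let $Y_j'=Y_j$ if $Y_j\le M_n$, and otherwise let
$Y_j'$ be an independent draw from the law of $Y$ given $Y\le M_n$. The sequence
$(Y'_j)$ is independent of $(Y_j\one\{Y_j>M_n\})$, and so of $\widetilde m$. Put
$Z'_{n,i}=n^{-1/2}\sum_j(\one\{Y_j'\le y_i\}-\PP\{Y_1'\le y_i\})$. It differs from
$\sqrt n(\hF(y_i)-t_i)$ by a centered variable with variance at most
$\PP\{Y>M_n\}\to0$. Now apply \eqref{kmt}.
\end{proof}

Abbreviate $t_i^\circ=t_{i,\hW}$ and $\htt_i=\htt_{i,\hW}$. Let $\bar b_i(u)$ be
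the mean value of $b_{\mh,u}$ on the segment between these two points. For a
vector $w$ indexed by a given finite set, define the norm
\[
\|w\|^2=\sum_{i,j}w_iw_j(t_i\wedge t_j-t_it_j)
=\mathrm{Var}\Big(\sum_iw_i\BB_n(t_i)\Big).
\]

\begin{lemma}\label{l:exp}
Let the design be expanding, let $u_0$ and $\eta$ be as in Lemma~\ref{l:loc}, and
put $I=I(u_0)$. Uniformly in $|u-u_0|\le\eta$,
\begin{align}
\sqrt n\,\big(\hQ(u)-Q_{\hW}(u)\big)
&=-\sum_{i\in I}g_i\bar b_i(u)\big(\BB_n(t_i)+o_P(1)\big),\label{e1}\\
\widehat\tau(u)&=(1+o_P(1))\,\big\|\big(g_ib_{\mh,u}(\htt_i)\big)_{i\in I}\big\|.
\label{e2}
\end{align}
Equation \eqref{e2} also holds with $\tau_{\hW}$ and $t_i^\circ$ in place of
$\widehat\tau$ and $\htt_i$.
\end{lemma}

\begin{proof}
When $\hW=\{0,\dots,\rh\}$, we have $t_i^\circ=t_i/F(\rh)$, and so
\begin{equation}\label{bias}
0\le t_i^\circ-t_i\le1-F(\rh)\toP0,\qquad i\in\mathcal I_{\hW}.
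\end{equation}
Continuity of the bridge at $1$ gives $\BB_n(F(\rh))\toP0$. Thus \eqref{kmtW}
yields
\begin{equation}\label{fluct}
\max_{i\in\mathcal I_{\hW}}|\htt_i-t_i^\circ|=O_P(n^{-1/2}),\qquad
\sqrt n\,(\htt_i-t_i^\circ)=\BB_n(t_i)+o_P(1)\quad\text{for each }i.
\end{equation}
In particular, with probability tending to one, $t_i^\circ$ and $\htt_i$ belong
to $J_i$ for all $i\in\mathcal I_{\hW}$. By \eqref{Q},
\[
\hQ(u)-Q_{\hW}(u)=-\sum_{i\in\mathcal I_{\hW}}g_i\bar b_i(u)(\htt_i-t_i^\circ).
\]
Since $\sum_{i\in\mathcal I_{\hW}}g_i\le\mh$, Lemma~\ref{l:loc} bounds the sum of
$g_i\bar b_i(u)$ over $i\notin I$ by $\mh e^{-\eta\mh}\min_{i\in I}\bar b_i(u)$.
This proves \eqref{e1}. The same bound removes the indices outside $I$ from
\eqref{tau} and its sample version. The remaining covariance entries converge in
probability to $t_i\wedge t_j-t_it_j$, which proves the other two claims.
\end{proof}

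\subsection{Theoretical Foundations: The Sample Window}

Normal confidence intervals for smoothed quantiles rest on the statistic
\[
T_n(u)=\sqrt n\,\big(\hQ(u)-Q_{\hW}(u)\big)\big/\widehat\tau(u).
\]
Below, $\BB$ is a Brownian bridge, and $\Gamma_{p,q}$ is the polygonal line that
joins the unit coordinate vectors $e_p,e_{p+1},\dots,e_q$ in this order.

\begin{theorem}\label{th:main}
Let $Y$ have any distribution on $\mathbb N_0$ with infinite support, and let the
design be expanding. The following statements are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item $n\,\EE\min\{1,k_n^2Y^2/n^2\}\to0$.
\item $\sup_{u'\le u\le u''}\sup_x|\PP\{T_n(u)\le x\}-\Phi(x)|\to0$ for all
$0<u'<u''<1$.
\item $T_n(u)\toD\mathcal N(0,1)$ for at least one regular level $u$.
\end{enumerate}
Suppose that they hold. If $I(u_j)=\{i_j\}$ for $j=1,\dots,l$, then
\begin{equation}\label{joint}
\big(T_n(u_j)\big)_{j\le l}\toD
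\Big(\BB(t_{i_j})\big/\sqrt{t_{i_j}(1-t_{i_j})}\Big)_{j\le l}.
\end{equation}
If $u'<u''$, $I(u')=\{p\}$, and $I(u'')=\{q\}$, then
\begin{equation}\label{sup}
\sup_{u'\le u\le u''}|T_n(u)|\toD
\max_{w\in\Gamma_{p,q}}\Big|\sum_{i=p}^qw_i\BB(t_i)\Big|\Big/\|w\| .
\end{equation}
Whether or not {\rm(i)} holds, at a jump level $u$ we have
$T_n(u)\toD\mathcal N(0,1)$ if and only if
\begin{equation}\label{jumpcond}
n\,\EE\min\{1,k_n^2Y^2/n^3\}\to0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: linearization.} Assume (i). By Lemma~\ref{l:win}(ii),
$\mh=o_P(\sqrt n)$ and $y\PP\{Y>y\}\to0$. Fix $u_0$, and write $I=I(u_0)$ and
$h_i=h_{i,\hW}$. For $i\in I$, the logarithmic derivative in \eqref{beta} is
$O(\mh)$ on $J_i$. By \eqref{fluct}, the quantities $\bar b_i(u)$,
$b_{\mh,u}(\htt_i)$, and $b_{\mh,u}(t_i^\circ)$ therefore agree up to factors
$1+o_P(1)$. Lemma~\ref{l:exp} gives, uniformly in $|u-u_0|\le\eta$,
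\begin{equation}\label{lin}
T_n(u)=-\frac{\sum_{i\in I}h_i(u)\BB_n(t_i)}{\|(h_i(u))_{i\in I}\|}+o_P(1).
\end{equation}
When $I$ is a singleton the weight cancels, and \eqref{joint} follows.

\emph{Step 2: {\rm(i)} implies {\rm(ii)}.} By compactness and P\'olya's theorem,
it suffices to show that $T_n(u_n)\toD\mathcal N(0,1)$ along any subsequence on
which $u_n\to u_0\in(0,1)$. By \eqref{lin}, only $I=\{i,i+1\}$ needs attention.
In that case the random weights do not cancel. Since $\mh(1-F(\rh))\toP0$,
equations \eqref{beta} and \eqref{bias} give
\[
\log\frac{h_{i+1}(u_n)}{h_i(u_n)}=c+\mh\delta_n+o_P(1),\qquad
\delta_n=K(u_n,t_i)-K(u_n,t_{i+1}),
\]
for a constant $c$. The function $L(x)=e^x/(1+e^x)$ is Lipschitz, and
$\sup_x|L(c+\lambda x)-L(c+x)|\to0$ as $\lambda\to1$. Using
Lemma~\ref{l:win}(iii), put $\widetilde w_{i+1}=L(c+\widetilde m\delta_n)$ and
$\widetilde w_i=1-\widetilde w_{i+1}$. Then
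\[
T_n(u_n)=-\big(\widetilde w_iZ'_{n,i}+\widetilde w_{i+1}Z'_{n,i+1}\big)
\big/\|\widetilde w\|+o_P(1).
\]
The vector $\widetilde w$ lies in a compact set and is independent of
$(Z'_{n,i},Z'_{n,i+1})$. In every subsequential joint limit, the ratio is thus
standard normal given the weights. This proves (ii), which clearly implies (iii).

\emph{Step 3: the supremum.} Let
$w(u)=(h_p(u),\dots,h_q(u))/\sum_{i=p}^qh_i(u)$. Cover $[u',u'']$ by finitely
many neighborhoods from Lemma~\ref{l:loc} with centers $u_0\in[u',u'']$. Each
$I(u_0)$ consists of one index or two adjacent indices in $\{p,\dots,q\}$. By
Lemma~\ref{l:loc} and \eqref{lin}, uniformly on $[u',u'']$,
\[
\mathrm{dist}\big(w(u),\Gamma_{p,q}\big)\toP0,\qquad
T_n(u)=-\sum_{i=p}^qw_i(u)\BB_n(t_i)\big/\|w(u)\|+o_P(1).
\]
Moreover, $w(u)$ is continuous in $u$, $w(u')\toP e_p$, and $w(u'')\toP e_q$. The
map $w\mapsto\sum_iiw_i$ is a homeomorphism of $\Gamma_{p,q}$ onto $[p,q]$. The
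intermediate value theorem, applied to $\sum_iiw_i(u)$, shows that the Hausdorff
distance between $\{w(u):u'\le u\le u''\}$ and $\Gamma_{p,q}$ tends to zero in
probability. This gives \eqref{sup}.

\emph{Step 4: sufficiency at a jump level.} Let $u=t_i$, so that $I(u)=\{i\}$,
and assume \eqref{jumpcond}. Then $\mh=o_P(n)$ and $y^{2/3}\PP\{Y>y\}\to0$. For
$s$ between $t_i^\circ$ and $\htt_i$, equations \eqref{bias} and \eqref{fluct}
give
\[
\mh|s-u|=o_P(\mh^{1/3})+O_P(\mh/\sqrt n)=o_P(\sqrt n).
\]
By \eqref{beta}, $\bar b_i(u)/b_{\mh,u}(\htt_i)\toP1$, and Lemma~\ref{l:exp}
yields $T_n(u)\toD\mathcal N(0,1)$.

\emph{Step 5: necessity.} Let $u$ be a regular or jump level with $I(u)=\{i\}$,
and suppose that $T_n(u)\toD\mathcal N(0,1)$. By Lemma~\ref{l:win}(ii), both
remaining implications follow once we prove that
\[
\Lambda_n:=\mh|t_i-u|/\sqrt n+\mh/n\toP0 .
\]
Let $\epsilon=1$ if $t_i\ge u$, and $\epsilon=-1$ otherwise. By \eqref{bias}, we
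may work on the event $\epsilon(t_i^\circ-u)\ge|t_i-u|/2$. Put
\[
Z_n=\epsilon\sqrt n\,(\htt_i-t_i^\circ),\qquad
V_n=Z_n\,\bar b_i(u)/b_{\mh,u}(\htt_i).
\]
The variable $Z_n$ has the limit law $\mathcal N(0,t_i(1-t_i))$, so
$1/Z_n=O_P(1)$. Lemma~\ref{l:exp} then gives
$V_n=-(1+o_P(1))\,\epsilon\sqrt{t_i(1-t_i)}\,T_n(u)$. Hence $V_n$ and $Z_n$ have
the same limit law.

Uniformly for $s$ between $t_i^\circ$ and $\htt_i$,
\[
b_{\mh,u}(s)/b_{\mh,u}(\htt_i)
=(1+o_P(1))\exp\big\{\mh\big(K(u,\htt_i)-K(u,s)\big)\big\}.
\]
If $Z_n>0$, then $\htt_i$ is the end of the segment farther from $u$, and the
exponent is non-negative. Suppose that $Z_n>1$ and that $s$ lies in the half of
the segment adjacent to $t_i^\circ$. Integrating
$|\partial K/\partial t|\ge4|t-u|$ over the other half shows that the exponent is
at least
\[
\mh\cdot\frac1{2\sqrt n}\cdot4\Big(\frac{|t_i-u|}2+\frac1{2\sqrt n}\Big)
=\Lambda_n .
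\]
Averaging over the segment, we obtain for the positive parts
\[
V_n^+\ge Z_n^++\tfrac12\min\{\Lambda_n,1\}\one\{Z_n>1\}-o_P(1).
\]
Now $\EE\arctan V_n^+-\EE\arctan Z_n^+\to0$, and $Z_n$ is tight. Therefore
$\min\{\Lambda_n,1\}\one\{Z_n>1\}\toP0$. Let $\widetilde\Lambda_n$ be $\Lambda_n$
with $\widetilde m$ in place of $\mh$. By Lemma~\ref{l:win}(iii),
\[
\PP\{\widetilde\Lambda_n>x\}\,\PP\{\epsilon Z'_{n,i}>2\}\to0
\qquad\text{for every }x>0 .
\]
The second factor has a positive limit. Thus $\widetilde\Lambda_n\toP0$, and so
$\Lambda_n\toP0$.
\end{proof}

If $\sigma<\infty$, condition (i) is equivalent to $k_n=o(\sqrt n)$, by
Lemma~\ref{l:win}. If $k_n$ is constant, it is equivalent to $y\PP\{Y>y\}\to0$.
Here necessity is part of Lemma~\ref{l:win}(ii), and sufficiency follows from
\begin{equation}\label{ces}
\EE\min\{1,Y^2/x^2\}=2x^{-2}\int_0^xy\,\PP\{Y>y\}\,dy .
\end{equation}
The limit in \eqref{sup} depends only on $t_p,\dots,t_q$, and its quantiles serve
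as critical values for simultaneous confidence bands.

\subsection{Theoretical Foundations: The Population Window}

We now let $\sigma<\infty$ and turn to the non-random target of \citet{ybz23}.
Define the error of the Gaussian approximation by
\[
\mathcal E_n(u)=\frac{\sqrt n\,\big(\hQ(u)-Q_{W_n}(u)\big)}{\tau_{W_n}(u)}
-\mathbb G_{W_n}(u).
\]
For a regular level $u$ with $I(u)=\{i\}$, put
\[
R_n=\frac{\hQ(u)-F^{-1}(u)}{Q_{W_n}(u)-F^{-1}(u)},\qquad
K_0=K(u,t_i)>0,\qquad K_1=\frac{t_i-u}{t_i(1-t_i)}\ne0 .
\]

\begin{lemma}\label{l:ratio}
If $\sigma<\infty$, $k_n\to\infty$, and $u$ is regular, then $\PP\{R_n>0\}\to1$
and
\begin{equation}\label{logR}
\log R_n=-K_0(\mh-m_n)-\frac{m_n}{\sqrt n}\big(K_1\BB_n(t_i)+o_P(1)\big)+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $F^{-1}(u)=y_1+\sum_{j:\,t_j<u}g_j$. For $W=\{0,\dots,m-2\}$ and large
$m$, this gives
\[
Q_W(u)-F^{-1}(u)=\sum_{j\in\mathcal I_W:\,t_j>u}g_j\big(1-B_{m,u}(t_{j,W})\big)
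-\sum_{j:\,t_j<u}g_jB_{m,u}(t_{j,W}).
\]
By Lemma~\ref{l:loc}, the terms with $j\ne i$ total at most
$me^{-\eta m}b_{m,u}(t_{i,W})$ in absolute value. By \eqref{beta},
\[
\int_s^1(x-u)b_{m,u}(x)\,dx=\int_0^s(u-x)b_{m,u}(x)\,dx
=\frac{C_{m,u}}m\,e^{-mK(u,s)} .
\]
Let $m\to\infty$ and $s\to t_i$. By \eqref{beta}, the beta law conditioned on the
side of $s$ away from $u$ concentrates at $t_i$. The mass of that side is
therefore $(1+o(1))C_{m,u}e^{-mK(u,s)}/(m|t_i-u|)$. Consequently,
\begin{equation}\label{tail}
Q_W(u)-F^{-1}(u)=(1+o(1))\,\frac{g_iC_{m,u}}{m(t_i-u)}\,e^{-mK(u,t_{i,W})}.
\end{equation}
The argument used only $m\to\infty$ and $\max_j|t_{j,W}-t_j|\to0$, so it also
applies in probability to $\hQ$. Since $\mh/m_n\toP1$,
\[
R_n=(1+o_P(1))\exp\big\{m_nK(u,t_{i,W_n})-\mh K(u,\htt_i)\big\}.
\]
A finite variance gives $m_n(t_{i,W_n}-t_i)\to0$ and $\mh(t_i^\circ-t_i)\toP0$,
as in \eqref{bias}. Expanding $K(u,\cdot)$ at $t_i$ and using \eqref{fluct}
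proves \eqref{logR}.
\end{proof}

\begin{theorem}\label{th:pop}
Let $\sigma<\infty$ and $k_n\to\infty$. The following statements are equivalent,
and they imply $k_n=o(\sqrt n)$.
\begin{enumerate}[label=\rm(\roman*)]
\item $\PP\{\hW=W_n\}\to1$.
\item $\sup_{u'\le u\le u''}|\mathcal E_n(u)|\toP0$ for all $0<u'<u''<1$.
\item $(\hQ(u)-Q_{W_n}(u))/s_n\toD\mathcal N(0,1)$ for some regular level $u$ and
some constants $s_n>0$.
\end{enumerate}
If $\EE Y^4<\infty$, they are also equivalent to
\begin{equation}\label{lattice}
\frac{\sqrt n}{k_n}\,\mathrm{dist}(\mu+k_n\sigma,\mathbb Z)\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
We use the expansion
\begin{equation}\label{S2}
\sqrt n\,(S^2-\sigma^2)=n^{-1/2}\sum_j\big((Y_j-\mu)^2-\sigma^2\big)+o_P(1)
\end{equation}
and the classical fact that, for non-degenerate i.i.d.\ variables $\zeta_j$ and
every $C>0$,
\begin{equation}\label{anti}
\limsup_n\PP\big\{|\zeta_1+\dots+\zeta_n|\le C\sqrt n\big\}<1 .
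\end{equation}
To verify \eqref{anti}, choose $M$ such that $\{|\zeta_1|\le M\}$ has probability
$p>0$ and $\zeta_1$ has conditional variance $v>0$ on it. Condition on the
positions and values of the terms that exceed $M$ in modulus. The central limit
theorem for the other terms bounds the upper limit by $2\Phi(C/\sqrt{pv})-1$.

Assume (i). Then $|\overline Y-\mu+k_n(S-\sigma)|<1$ with probability tending to
one. If $k_n\ge c\sqrt n$ along a subsequence, with $c>0$, then
$\PP\{\sqrt n|S-\sigma|\le2/c\}\to1$ along it. This contradicts \eqref{S2} and
\eqref{anti}. Hence $k_n=o(\sqrt n)$, and Step 1 of the proof of
Theorem~\ref{th:main} applies. By Lemma~\ref{l:exp}, equation \eqref{lin} remains
true when $\widehat\tau$ is replaced by $\tau_{\hW}$ in $T_n$. It is also true
with $\mathbb G_{\hW}(u)$ on its left-hand side, by Lemma~\ref{l:loc},
\eqref{kmtW}, and \eqref{fluct}. Subtracting on the event $\hW=W_n$ and using
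a finite cover of $[u',u'']$ gives (ii). Clearly (ii) implies (iii).

Assume (iii). Then $(R_n-1)/c_n\toD\mathcal N(0,1)$ for some constants $c_n>0$.
This ratio exceeds $-1/c_n$ with probability tending to one, so $c_n\to0$ and
$\log R_n\toP0$. Consider any subsequence on which
$m_n/\sqrt n\to\lambda\in[0,\infty]$.

If $0<\lambda<\infty$, then \eqref{logR} gives the integer-valued variable
$\mh-m_n$ a non-degenerate normal limit, which is impossible.

If $\lambda=\infty$, multiply \eqref{logR} by $\sqrt n/m_n$, and use
$\mh-m_n=k_n(S-\sigma)+O_P(1)$ and $m_n\sim k_n\sigma$. We find that
$\sqrt n(S-\sigma)$ is tight and that
$K_0\sqrt n(S-\sigma)/\sigma+K_1\BB_n(t_i)\toP0$. By \eqref{kmt} and \eqref{S2},
$n^{-1/2}\sum_j\zeta_j\toP0$ for
\[
\zeta_j=\frac{K_0}{2\sigma^2}\big((Y_j-\mu)^2-\sigma^2\big)
+K_1\big(\one\{Y_j\le y_i\}-t_i\big).
\]
These variables are unbounded and hence non-degenerate, which contradicts
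\eqref{anti}.

Thus $m_n/\sqrt n\to0$. Equation \eqref{logR} now gives $\mh-m_n\toP0$, which
yields (i).

Finally, if $\EE Y^4<\infty$, then
\begin{equation}\label{endpoint}
\frac{\sqrt n}{k_n}\big(\overline Y+k_nS-\mu-k_n\sigma\big)\toD
\mathcal N\Big(0,\frac{\mathrm{Var}((Y-\mu)^2)}{4\sigma^2}\Big),
\end{equation}
and the variance is positive. Let $\theta_n$ be the fractional part of
$\mu+k_n\sigma$. Statement (i) says that the difference in parentheses on the
left lies in $[-\theta_n,1-\theta_n)$ with probability tending to one. By
\eqref{endpoint}, this is equivalent to \eqref{lattice}.
\end{proof}

\section{Wide Windows, Extreme Levels, and Examples}\label{s:3}

We first describe what replaces normality when $k_n$ is too large
(Section~\ref{s:31}). We then let the level range over all of $(0,1)$
(Section~\ref{s:32}) and evaluate the conditions for common models
(Section~\ref{s:33}).

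\subsection{Wide Windows}\label{s:31}

\begin{theorem}\label{th:wide}
Let $\sigma<\infty$ and $k_n\to\infty$.
\begin{enumerate}[label=\rm(\roman*)]
\item We have $\sup_{u'\le u\le u''}|\hQ(u)-Q_{W_n}(u)|\toP0$ for all
$0<u'<u''<1$ if and only if $k_n=o(n)$. If $k_n/n\to\kappa\in(0,\infty]$ and $N$
is standard normal, then
\[
\hQ(t_i)-Q_{W_n}(t_i)\toD g_i\big(\Phi(\sqrt{\kappa\sigma}\,N)-\tfrac12\big),
\]
where $\Phi(\infty\cdot N)=\one\{N>0\}$.
\item Let $\EE Y^4<\infty$, and let $u$ be regular with $I(u)=\{i\}$. Let
$(Z,\xi)$ be centered normal with the covariance matrix of
$(\one\{Y\le y_i\},(Y-\mu)^2/(2\sigma))$. If $k_n/\sqrt n\to\kappa\in(0,\infty)$
and the fractional part of $\mu+k_n\sigma$ tends to $\theta$, then
\[
R_n\toD\exp\big\{-K_0\lfloor\theta+\kappa\xi\rfloor-\kappa\sigma K_1Z\big\}.
\]
If $k_n/\sqrt n\to\infty$, then
$(\sqrt n/k_n)\log R_n\toD-K_0\xi-\sigma K_1Z$.
\end{enumerate}
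\end{theorem}

\begin{proof}
Fix $j_0$ with $t_{j_0}>u''$. By \eqref{beta}, the terms with $j\ge j_0$
contribute $o_P(1)$ to both $\hQ$ and $Q_{W_n}$, uniformly on $[u',u'']$. For the
other terms we use the normal approximation to the beta law,
\[
\sup_{u'\le u\le u''}\ \sup_s\Big|1-B_{m,u}(s)
-\Phi\Big(\frac{\sqrt m\,(u-s)}{\sqrt{u(1-u)}}\Big)\Big|\to0 .
\]
It follows by writing a beta variable as a ratio of gamma variables and applying
the central limit theorem along convergent sequences of levels. Put
$x_j(u)=\sqrt{m_n}(u-t_j)/\sqrt{u(1-u)}$. Recall that $\mh/m_n\toP1$, that the
truncation errors \eqref{bias} are $o_P(1/m_n)$, and that
$\sup_x|\Phi(\lambda x)-\Phi(x)|\to0$ as $\lambda\to1$. Uniformly on $[u',u'']$,
we obtain
\[
\hQ(u)-Q_{W_n}(u)=\sum_{j<j_0}g_j\Big\{\Phi\Big(x_j(u)-\sqrt{\frac{m_n}n}\,
\frac{\BB_n(t_j)+o_P(1)}{\sqrt{u(1-u)}}\Big)-\Phi(x_j(u))\Big\}+o_P(1).
\]
This is $o_P(1)$ when $k_n=o(n)$. At $u=t_i$ only the term $j=i$ survives, and it
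has the stated limit. That limit is non-degenerate, so passing to subsequences
proves the necessity of $k_n=o(n)$.

For part (ii), note that with probability tending to one,
\[
\mh-m_n=\big\lfloor\theta_n+\overline Y-\mu+k_n(S-\sigma)\big\rfloor .
\]
By \eqref{kmt} and \eqref{S2}, $(\BB_n(t_i),\sqrt n(S-\sigma))\toD(Z,\xi)$, and
$\xi$ has a continuous law. Both limits now follow from \eqref{logR} and the
continuous mapping theorem.
\end{proof}

\subsection{Extreme Levels}\label{s:32}

As $u$ approaches $1$, the estimator depends on the largest support point in
$W_n$. Let $\varrho_n$ denote the probability of that point.

\begin{theorem}\label{th:all}
Let $\sigma<\infty$ and $\PP\{\hW=W_n\}\to1$. Suppose that either $k_n\to\infty$,
or $k_n$ is constant and $W_n$ contains at least two support points. Put
$\varepsilon_n=m_n\log n/\sqrt{n\varrho_n}$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\varepsilon_n\to0$, then
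$\sup_{0<u<1}|\mathcal E_n(u)|=O_P(\varepsilon_n)$.
\item If $\liminf_nn\varrho_n<\infty$, then $\sup_{0<u<1}|\mathcal E_n(u)|$ is
not bounded in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event $\hW=W_n$, and write $W=W_n$ and
$H(u)=\sum_{i\in\mathcal I_W}h_{i,W}(u)$. For large $n$, the point $y_W$ does not
depend on $n$. Let $c>0$ be its probability. For $i\in\mathcal I_W$ we have
$t_{i,W}\ge c$ and $1-t_{i,W}\ge\varrho_n$. Hence
\begin{equation}\label{lower}
v_i:=t_{i,W}(1-t_{i,W})\ge c\varrho_n,\qquad
\tau_W(u)\ge\sqrt{c\varrho_n}\,H(u).
\end{equation}

Assume that $\varepsilon_n\to0$, and put
$\Delta_i=\sqrt n(\htt_{i,W}-t_{i,W})$. For large $n$ there are at most $n$
indices, and $Z_{i,W}$ is normal with variance $v_i/p_W$. A union bound and
\eqref{kmtW} give $\max_i\Delta_i^2/v_i=O_P(\log n)$. Therefore
$\max_im_n|\Delta_i|/(\sqrt n\,v_i)=O_P(\varepsilon_n)$. With probability tending
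to one, every $s$ between $t_{i,W}$ and $\htt_{i,W}$ thus satisfies
$s(1-s)\ge v_i/2$, for all $i$. The logarithmic derivative in \eqref{beta} is
then at most $4m_n/v_i$ in modulus, whatever the value of $u$, and so
\[
\Big|\frac{b_{m_n,u}(s)}{b_{m_n,u}(t_{i,W})}-1\Big|
\le\frac{8m_n|\Delta_i|}{\sqrt n\,v_i}.
\]
It follows that, simultaneously for all $u\in(0,1)$,
\[
\Big|\sqrt n\big(\hQ(u)-Q_W(u)\big)+\sum_ih_{i,W}(u)\Delta_i\Big|
\le\frac{8m_n}{\sqrt n}\,H(u)\max_i\frac{\Delta_i^2}{v_i}.
\]
Replace $\Delta_i$ by $Z_{i,W}$ on the left using \eqref{kmtW}, divide by
$\tau_W(u)$, and apply \eqref{lower}. This proves (i).

The largest support point of $W$ is absent from the sample with probability
$(1-\varrho_n)^n$. Under the assumption of (ii), this does not tend to zero. On
that event, $\hQ$ stays at least one unit below the point. As $u\to1$, however,
$Q_W(u)$ tends to the point and $\tau_W(u)\to0$, while $\mathbb G_W$ stays
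bounded by \eqref{lower}. The supremum is therefore infinite on that event.
\end{proof}

For fixed $k$ and non-integer $\mu\pm k\sigma$, the law of large numbers gives
$\PP\{\hW=W_n\}\to1$. Part (i) therefore contains Theorem 2.1 of \citet{ybz23},
adjusted as in Section~\ref{s:21}. It strengthens that result to an approximation
over all of $(0,1)$ with error $O_P(n^{-1/2}\log n)$.

\subsection{Poisson, Negative Binomial, and Power-Tailed Distributions}
\label{s:33}

The Poisson and negative binomial (NB) distributions and their zero-inflated
versions have all moments. Let $k_n\to\infty$. Then $T_n(u)$ is asymptotically
standard normal exactly when $k_n=o(\sqrt n)$ at a regular level, and exactly
when $k_n=o(n)$ at a jump level.

Normality about the non-random target at a regular level requires
\eqref{lattice}. This condition holds for any $k_n=o(\sqrt n)$ that makes
$\mu+k_n\sigma-1/2$ an integer. It fails for $k_n=n^\gamma$ with $0<\gamma<1/2$,
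because $\mu+k_n\sigma$ then passes every large integer in steps of size
$O(k_n/n)$.

For extreme levels, note that $\log(1/\varrho_n)\sim m_n\log m_n$ in the Poisson
case. For NB probabilities proportional to
$\binom{y+\nu-1}{y}(\beta/(1+\beta))^y$, we have
$\log(1/\varrho_n)\sim m_n\log(1+1/\beta)$. Zero inflation changes neither
relation. Put
\[
\ell_n=\frac{\log n}{\log\log n}\quad\text{(Poisson)},\qquad
\ell_n=\frac{\log n}{\log(1+1/\beta)}\quad\text{(NB)}.
\]
Under \eqref{lattice}, the approximation over all of $(0,1)$ holds if
$\limsup k_n\sigma/\ell_n<1$ and fails if $\liminf k_n\sigma/\ell_n>1$.

Finally, let $\PP\{Y>y\}\sim cy^{-\alpha}$ with $c>0$ and $0<\alpha<2$, so that
the variance is infinite. By \eqref{ces}, the conditions of
Theorem~\ref{th:main} become $k_n=o(n^{1-1/\alpha})$ at regular levels and
$k_n=o(n^{3/2-1/\alpha})$ at jump levels. For fixed $k$, they reduce to
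$\alpha>1$ and $\alpha>2/3$, respectively.

\section{Bootstrap Intervals}\label{s:4}

When the conditions of Theorem~\ref{th:main} fail, we need intervals that do not
rely on $T_n$. Away from tie levels, Lemma~\ref{l:exp} shows that $\hQ(u)$ is
essentially a monotone function of one asymptotically normal proportion. This
suggests the percentile method of \citet{e81}, which is equivariant under
monotone transformations.

\subsection{The Algorithm}

The inputs are the data, $k_n$, a level $u$, and a confidence level
$1-\gamma\in(0,1)$.
\begin{enumerate}
\item Compute $\hW$ from the original sample.
\item Draw $n$ observations with replacement from the whole sample, and denote
their empirical c.d.f.\ by $\hF^*$.
\item Compute $\hQ^*(u)$ from \eqref{Q}, using $\hF^*$ and the original window
$\hW$.
\item Report $[q^*_{\gamma/2},q^*_{1-\gamma/2}]$, where $q^*_x$ is the
$x$-quantile of the conditional law of $\hQ^*(u)$ given the data.
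\end{enumerate}
In practice, these quantiles are approximated by repeating steps 2 and 3. The
procedure differs from that of \citet[Section 4.1]{ybz23} in that the window is
not recomputed for each resample.

\subsection{Validity of the Algorithm}

\begin{theorem}\label{th:boot}
Let $Y$ have any distribution on $\mathbb N_0$ with infinite support, let the
design be expanding, and suppose that $u$ is not a tie level. Then
\[
\PP\big\{q^*_{\gamma/2}\le Q_{\hW}(u)\le q^*_{1-\gamma/2}\big\}\to1-\gamma .
\]
\end{theorem}

\begin{proof}
Let $I(u)=\{i\}$ and $\alpha_n^*=\sqrt n(\hF^*-\hF)$. Stochastic orders refer to
the joint law of the sample and the resample. The Dvoretzky--Kiefer--Wolfowitz
inequality, applied conditionally, gives $\sup_y|\alpha_n^*(y)|=O_P(1)$. Also,
$\alpha_n^*(\rh)\toP0$, because its conditional variance is at most
$1-\hF(\rh)\toP0$. By \eqref{fluct}, the proportions
$\htt_j^{\,*}=\hF^*(y_j)/\hF^*(\rh)$ satisfy
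\[
\max_{j\in\mathcal I_{\hW}}|\htt_j^{\,*}-t_j^\circ|=O_P(n^{-1/2}),\qquad
\sqrt n\,(\htt_i^{\,*}-t_i^\circ)=\BB_n(t_i)+\alpha_n^*(y_i)+o_P(1).
\]
Using these relations in place of \eqref{fluct} in the proof of \eqref{e1}, we
get
\[
\sqrt n\,\big(\hQ^*(u)-Q_{\hW}(u)\big)
=-g_i\bar b^{\,*}\big(\BB_n(t_i)+\alpha_n^*(y_i)+o_P(1)\big),
\]
where $\bar b^{\,*}>0$ is the mean value of $b_{\mh,u}$ between $t_i^\circ$ and
$\htt_i^{\,*}$. The size of $\bar b^{\,*}$ does not affect the sign of this
expression.

Given the data, $\alpha_n^*(y_i)$ is a centered and scaled binomial variable. Its
conditional c.d.f.\ converges uniformly, in probability, to that of
$\mathcal N(0,t_i(1-t_i))$. By Markov's inequality, the $o_P(1)$ term is also
conditionally negligible. Let $H^*$ be the conditional c.d.f.\ of $\hQ^*(u)$, and
write $Q=Q_{\hW}(u)$. Then both $H^*(Q)$ and $H^*(Q-)$ equal
\[
\Phi\big(\BB_n(t_i)/\sqrt{t_i(1-t_i)}\big)+o_P(1),
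\]
and the leading term is uniform on $(0,1)$. For $0<x<1$,
\[
\{H^*(Q-)>x\}\subset\{q_x^*<Q\}\subset\{q_x^*\le Q\}=\{H^*(Q)\ge x\},
\]
so the probability of each of these events tends to $1-x$. The coverage equals
$\PP\{q^*_{\gamma/2}\le Q\}-\PP\{q^*_{1-\gamma/2}<Q\}$, which tends to $1-\gamma$.
\end{proof}

\section{Summary and Concluding Remarks}\label{s:5}

We have replaced the assumptions of finite variance and fixed truncation in the
limit theorem of \citet{ybz23} by necessary and sufficient conditions. About the
target defined by the sample window, normality is decided by a single truncated
moment. About the non-random target, it holds at all levels exactly when the
sample window equals the population window with probability tending to one. For
finite variance, normality at regular levels ends when $k_n$ reaches order
$\sqrt n$, and locally uniform consistency ends at order $n$. The percentile
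interval of Section~\ref{s:4} remains valid beyond both thresholds.

Equation \eqref{tail} explains the first threshold. At a regular level, the
smoothed quantile differs from the ordinary one by an amount that is
exponentially small in the window length. Sampling error enters the exponent, and
it can be linearized only while the window is short compared with $\sqrt n$.

Some questions remain open. Tie levels are covered by our sufficient conditions
for normality, but not by the single-level converses or by
Theorem~\ref{th:boot}. For general tails there is also a gap between the two
conditions of Theorem~\ref{th:all}, although they give the same first-order
threshold for the Poisson and NB families.

\begin{thebibliography}{99}

\bibitem[Brazauskas and Ratnam(2023)]{br23}
Brazauskas, V. and Ratnam, P. (2023). Smoothed quantiles for measuring discrete
risks. {\em North American Actuarial Journal}, 27, 253--277.

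\bibitem[Efron(1981)]{e81}
Efron, B. (1981). Nonparametric standard errors and confidence intervals.
{\em Canadian Journal of Statistics}, 9, 139--158.

\bibitem[Harrell and Davis(1982)]{hd82}
Harrell, F.E. and Davis, C.E. (1982). A new distribution-free quantile estimator.
{\em Biometrika}, 69, 635--640.

\bibitem[Jentsch and Leucht(2016)]{jl16}
Jentsch, C. and Leucht, A. (2016). Bootstrapping sample quantiles of discrete
data. {\em Annals of the Institute of Statistical Mathematics}, 68, 491--539.

\bibitem[Koml\'os et al.(1975)]{kmt75}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial
sums of independent RV's, and the sample DF. I. {\em Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete}, 32, 111--131.

\bibitem[Lando and Tedesco(2026)]{lt26}
Lando, T. and Tedesco, L. (2026). Nonparametric inference based on expected order
statistics. arXiv:2605.25897.

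\bibitem[Ma et al.(2011)]{mgp11}
Ma, Y., Genton, M.G. and Parzen, E. (2011). Asymptotic properties of sample
quantiles of discrete distributions. {\em Annals of the Institute of Statistical
Mathematics}, 63, 227--243.

\bibitem[Machado and Santos Silva(2005)]{mss05}
Machado, J.A.F. and Santos Silva, J.M.C. (2005). Quantiles for counts.
{\em Journal of the American Statistical Association}, 100, 1226--1237.

\bibitem[Stigler(1977)]{s77}
Stigler, S.M. (1977). Fractional order statistics, with applications.
{\em Journal of the American Statistical Association}, 72, 544--550.

\bibitem[Wang and Hutson(2011)]{wh11}
Wang, D. and Hutson, A.D. (2011). A fractional order statistic towards defining a
smooth quantile function for discrete data. {\em Journal of Statistical Planning
and Inference}, 141, 3142--3150.

\bibitem[Yu et al.(2023)]{ybz23}
Yu, D., Brazauskas, V. and Zitikis, R. (2023). Measuring discrete risks on
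infinite domains: theoretical foundations, conditional five number summaries, and
data analyses. arXiv:2304.02723.

\end{thebibliography}

\end{document}
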